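# Logarithmic Dependence on Width: Learning C-RASP Teachers with Random Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized Transformer drawn uniformly among those that fit a training set generalizes whenever the labels come from a narrow teacher, such as a compiled C-RASP program. For a student of depth $L$ and width $d$, the best known sample complexity is $O(Ld/\varepsilon)$. We prove a bound of $O(L\log d/\varepsilon)$ for the same prior and learning rule. It holds for symmetric quantization sets, teachers with a positive margin, and students with at least two spare layers. Earlier proofs disconnect the unused units of the student, one weight at a time. We leave those units active, show that with non-negligible probability they lie close to a low-dimensional space of functions, and let their contributions cancel. At fixed depth, the prior probability of the teacher is therefore at least inverse polynomial in $d$, and this order cannot be improved in general.

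## 1 Introduction

Many formal languages can be recognized by small Transformers, and C-RASP [15, 16] is a convenient way to build them. Whether a much larger Transformer can learn such a language from few examples is a separate question. Chiang et al. [3] observed that random networks conditioned on fitting the data often generalize well. Buzaglo et al. [2] bounded the sample complexity of this procedure by $O(\log(1/\tilde p)/\varepsilon)$, where $\tilde p$ is the prior probability of agreeing with the teacher.

Rizvi-Martel et al. [8] applied this framework to Transformers. For a fixed C-RASP teacher they proved $\log(1/\tilde p)=O(Ld)$, and they suggested that counting more encodings of the teacher could improve the bound. Henry et al. [6, Proposition 4.1] extended the result to multi-head models with rounded activations. For a teacher of depth $n$ and width $k$ over a vocabulary $\mathcal V$, their bound is $O(nk^2+dk(L+n)+|\mathcal V|d)$, which is again linear in $d$.

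Other approaches do not remove this dependence. VC bounds for hard-attention Transformers grow with the number of parameters [17]. Norm-based bounds [5] need small weight norms, which uniform samples typically lack. Width-robust guarantees are known for mean-field Bayesian networks [12], which use a different prior and scaling. In matrix factorization, random interpolators provably get worse with width [1].

This paper makes two contributions. (i) We replace $d$ by $\log d$ in the main theorem of [8]. (ii) We show that $\log d$ is the correct order for $\log(1/\tilde p)$, and that our symmetry assumption on the quantization set cannot be dropped.

**Background: C-RASP and Attention Sinks.** A C-RASP program alternates between counting over prefixes and combining the counts position by position. Its standard compilation uses a causal mask, a beginning-of-sequence (BOS) token and uniform attention [15]. Our proof draws on three known phenomena: attention concentrating on the first token [14], very large input-independent activations [11], and the contraction of token representations by attention [4]. The cancellation step is a probabilistic form of the pigeonhole argument behind Siegel's lemma [10]. Subset sums play a related role in the theory of strong lottery tickets [7], where one only needs a good subnetwork to exist.

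## 2 Theoretical Contribution

**Problem Setup.** Let $\mathcal V=\{0,1,\dots,v\}$, where $0$ is BOS. Let $\mathcal X$ be the set of strings of length at most $T$ that begin with $0$ and contain no other $0$. We use the single-head architecture of [8], with the causal mask that C-RASP requires (Appendix A.3). All parameters lie in a finite set $\mathcal Q$ and, as in [8], activations are real numbers.

A Transformer computes a score $f:\mathcal X\to\mathbb R$ and predicts $+1$ exactly when $f>0$. A teacher with score $f^*$ supplies the labels. For a distribution $\mathcal D$ on $\mathcal X$, the risk $\mathcal L_{\mathcal D}(f)$ is the probability that the two predictions differ.

**Definition 2.1.** The set $\mathcal Q$ is *symmetric* if $\{0,1\}\subseteq\mathcal Q=-\mathcal Q$. The teacher has *margin* $\gamma\in(0,1]$ if $|f^*|\ge\gamma$ on the support of $\mathcal D$.

Ternary weights, symmetric integer grids and the finite values of the usual floating-point formats are all symmetric. A teacher that outputs truth values $\pm1$ has margin $1$.

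**Learning Algorithm.** Given $\mathcal S\sim\mathcal D^N$, Guess and Check draws all parameters independently and uniformly from $\mathcal Q$, and repeats until the training error is zero. We write $\mathcal P_{\mathcal S}$ for the law of its output, and $\tilde p$ for the probability that a single draw has $\mathcal L_{\mathcal D}(f)=0$.

**Theorem 2.1.** *Let $\mathcal Q$ be symmetric. There is a constant $C$, depending only on $\mathcal Q$ and $v$, with the following property. Let the teacher have depth $n\ge1$, width $k\ge v+1$ and margin $\gamma$. Let the student have depth $L\ge n+2$ and width $d\ge k$. Put*
$$M:=K\Big(L\log d+\log\frac1\gamma+(\log T-d)_+\Big),\qquad K:=C^nk^3 .$$
*Then $\tilde p\ge e^{-M}$. Consequently, for $\varepsilon,\delta\in(0,1)$ and*
$$N\ge\frac{M+\log(1/\delta)}{\varepsilon},$$
*we have*
$$\mathbb P_{\mathcal S\sim\mathcal D^N,\ f\sim\mathcal P_{\mathcal S}}\big(\mathcal L_{\mathcal D}(f)<\varepsilon\big)\ge1-\delta .$$
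*If the teacher uses uniform attention and $L\ge2n+1$, one may take $K=Cn^6k^3$.*

Narrower teachers can be padded with zeros. For the C-RASP teachers assumed in [8], $n$ is the depth of the program and $k=2m+O(1)$, where $m$ is its number of variables. With Boolean outputs and $T\le e^d$, the theorem gives $M=O(L\log d)$ in place of $O(Ld)$. Our constant $K$ is larger than that of [8], so the gain appears when the student is wide compared with the teacher. Fact A.1 supplies a teacher for every C-RASP program.

**Example 1 (Dyck-1).** Fact A.2 gives a teacher with $n=3$, $k=7$ and $\gamma\ge1/(4\sqrt d\,T^2)$. Every student with $L\ge5$ and $d\ge7$ therefore learns Dyck-1 from
$$O\Big(\frac{L\log d+\log T+\log(1/\delta)}{\varepsilon}\Big)$$
samples. The bound in [8] is $O(Ld/\varepsilon)$ for $L\ge7$.

The proof has three parts.

1. With constant probability per layer, the spare layers attend to BOS. This creates a huge activation that does not depend on the input.
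2. In the later layers, that activation prevents the unused ReLUs from changing sign. All $d$ coordinates then stay close to a space of functions whose dimension does not depend on $d$.
3. A random combination of vectors in such a space nearly vanishes with probability $d^{-O(L)}$. The few units that run the teacher can thus be undisturbed without being disconnected.

The next result shows the limits of any bound on $\tilde p$.

**Proposition 2.2.** *Fix $L$. The constants below depend only on $L$, $\mathcal Q$ and $v$.*

*(a) Let $\mathcal Q$ be symmetric. If the strings $01$ and $011$ have positive probability and different labels, then $\tilde p\le C/\sqrt d$.*

*(b) If the elements of $\mathcal Q$ have positive mean and the label $-1$ has positive probability, then $\tilde p\le Ce^{-cd}$.*

Part (a) covers the program "the token $1$ occurs at least twice". For this program, $\log(1/\tilde p)=\Theta(\log d)$ at fixed $T$ and any sufficiently large fixed $L$. Part (b) shows that the linear dependence in [8] is unavoidable for $\mathcal Q=\{-1,0,1,2\}$.

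## 3 Conclusion and Future Work

Under a symmetric uniform prior, the sample complexity of Guess and Check grows at most logarithmically with the width of the student. For a fixed teacher, margin, depth and length, the expected number of guesses is at most $1/\tilde p$, which is polynomial in $d$.

Several questions remain. Proposition 2.2 concerns $\tilde p$ and is not a lower bound on the number of samples. We have not optimized the dependence on $L$, or made the dependence on $\mathcal Q$ and $v$ explicit. Our proof also does not cover zero margin, the depths $L\in\{n,n+1\}$, layer normalization, or the rounded multi-head models of [6].

## A Preliminaries

### A.1 Notation

Activations are row vectors, and the incoming weights of a unit form a column. By default $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural, and $\phi(y)=y_+$ is the ReLU.

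Let $Q=|\mathcal Q|$ and $B=\max_{q\in\mathcal Q}|q|$, and let $\sigma^2$ be the variance of a uniform element of $\mathcal Q$. The set $\mathcal Q$ is symmetric everywhere except in Proposition 2.2(b). Unless stated otherwise, the constants $c,C>0$, the meaning of "large $d$" and all $o(1)$ terms depend only on $\mathcal Q$ and $v$.

We write $\mathrm{bos}$ for the one-token string $0$, and $y\preceq x$ when $y$ is a nonempty prefix of $x$.

### A.2 Teachers for C-RASP Programs

A C-RASP program [15] is a sequence of operations. The Boolean operations are token tests, negation, conjunction, comparison of two counts, and the constant true. The count operations are prefix counts of a Boolean, conditionals, sums, differences, minima, maxima, and the constant $1$. The last Boolean at the last position decides acceptance.

The compiler of [15] uses layer normalization, which the architecture of [8] lacks. We adapt it by using repeated doubling.

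**Fact A.1.** *Every program with $m$ operations is computed on the nonempty words in $\mathcal X$ by a uniform-attention teacher with weights in $\{0,\pm1\}$, width $O(m)$, depth $O(m(m+\log T))$ and margin $1$.*

*Proof.* At position $t$, store Booleans as $0$ or $1$, and store a count $X$ as $X/t$. Stored values have magnitude at most $2^m$. The embedding provides the token tests and the BOS indicator.

Since $y=\phi(y)-\phi(-y)$, MLPs can copy, add, subtract and double coordinates. They also compute $\neg$, $\wedge$, $\min$ and $\max$ in $O(1)$ layers. Averaging $P\wedge\neg\mathrm{BOS}$ counts $P$, and averaging the BOS indicator gives the constant count $1$.

To test $X_1\le X_2$, double $(X_1-X_2)/t$ a total of $\lceil\log_2T\rceil$ times to get $y$, and output $1-\phi(y)+\phi(y-1)$. For a conditional on $P$ with stored values $y_1,y_2$, compute $Z=2^{m+1}(1-P)$ by doubling, and output $y_2+\phi(y_1-y_2-Z)-\phi(y_2-y_1-Z)$. Each operation needs $O(1)$ fresh coordinates. The score is $P-\neg P$ for the last Boolean $P$. ∎

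For $L\ge Cm(m+\log T)$ and $d\ge Cm$, Theorem 2.1 therefore applies to every program, with $M=\mathrm{poly}(m,\log T)\,L\log d$.

**Fact A.2.** *Dyck-1 has a teacher with weights in $\{0,\pm1\}$, depth $3$, width $7$ and margin $1/(4\tau T^2)$, where $\tau$ is the attention normalizer of Appendix A.3.*

*Proof.* Embed the bracket sign ($+1$ for opening, $-1$ for closing, $0$ for BOS) and the BOS indicator $\iota$. At position $t$, layer 1 averages these to get $y$ and $1/t$. Its MLP stores $\phi(-y)$ and $Z=|y|$. Layer 2 adds the prefix average of $\phi(-y)$ to $Z$ and then doubles $Z$. Now $Z=0$ on Dyck words and $Z\ge2/t^2$ on all others.

Layer 3 uses query $-1/t$, key $\iota$ and value $\iota$. It stores $\alpha=e^{-a}/(e^{-a}+t-1)$, where $a=1/(\tau t)$. For $t\ge2$,
$$\frac1t-\alpha=\frac{(t-1)(1-e^{-a})}{t(t-1+e^{-a})}\in\Big[\frac1{4\tau t^2},\frac1{t^2}\Big].$$
The score $1/t-\alpha+\iota-Z$ has the required sign and margin. ∎

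### A.3 Transformer Architecture

Under a causal mask, an activation depends only on the prefix read so far. We therefore treat the residual stream as a function $r:\mathcal X\to\mathbb R^d$. Initially $r(x)$ is the row of the embedding $E\in\mathcal Q^{(v+1)\times d}$ indexed by the last token of $x$. A layer has six $d\times d$ matrices and two bias vectors, and maps $r$ to $r''$ by
$$(Ag)(x)=\sum_{y\preceq x}\alpha(x,y)\,g(y),\qquad \alpha(x,\cdot)=\operatorname{softmax}_{y\preceq x}\frac{\langle r(x)W_Q,\ r(y)W_K\rangle}{\tau},$$
$$r'=r+(Ar)W_VW_O,\qquad r''=r'+\phi(r'W_1+b_1)W_2+b_2 .$$
The score is $f=ru+b$, where $r$ is the last stream, $u\in\mathcal Q^d$ and $b\in\mathcal Q$.

Any $\tau\in[1,\sqrt d]$ is allowed, including the standard $\tau=\sqrt d$. The teacher has the same form with $k$ in place of $d$, and uses the same $\tau$. The embedding argument of [8] also needs a shared normalizer, and for uniform-attention teachers its value is irrelevant.

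## B Theoretical Results

### B.1 Previous Results

The first lemma is a form of the generalization lemma of [2]. We include its short proof.

**Lemma B.1.** *If $\tilde p>0$, then $\mathbb P_{\mathcal S,\,f\sim\mathcal P_{\mathcal S}}(\mathcal L_{\mathcal D}(f)\ge\varepsilon)\le e^{-\varepsilon N}/\tilde p$.*

*Proof.* The prior probability of fitting $\mathcal S$ is almost surely at least $\tilde p$. The probability in question is thus at most $\tilde p^{-1}$ times the probability that an independent prior draw has risk at least $\varepsilon$ and fits $\mathcal S$. The latter is at most $(1-\varepsilon)^N$. ∎

For small widths we use a crude version of the block embedding of [2, 8].

**Lemma B.2.** *For $L\ge n$ and $d\ge k$, we have $\mathbb P(f=f^*)\ge e^{-CkLd}$.*

*Proof.* Set the embedding, the biases, the readout and the first $k$ rows of each matrix to the teacher's values padded with zeros. Use zeros in the last $L-n$ layers. This fixes at most $CkLd$ parameters, and every activation is the teacher's, padded with zeros. ∎

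We also need four standard facts. Here $w$ is a column of independent uniform elements of $\mathcal Q$, $y$ is a fixed row, and $a\in\mathbb R$.

**(F1)** By Khintchine's inequality, $\mathbb E|yw|^p\le C\|y\|^p$ for $p\le8$. The Paley–Zygmund inequality and symmetry give $\mathbb P(yw\ge c\|y\|)\ge c$, and hence $\mathbb P(|a+yw|\ge c\|y\|)\ge c$.

**(F2)** A $d\times d$ matrix with independent centered entries bounded by $2B$ has norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$ [13, Theorem 4.4.5].

**(F3)** If at least $J$ entries of $y$ have magnitude at least $\beta>0$, then $\mathbb P(|a+yw|\le\omega\beta)\le C\omega/\sqrt J$ for all $\omega\ge1$. This is the Kolmogorov–Rogozin inequality [9].

**(F4)** For each $p$ and $\kappa$ there are $c',d'>0$ with the following property. Let $d\ge d'$, and let $Y_1,\dots,Y_d\in\mathbb R^p$ be independent and centered, with $\frac1d\sum_j\mathbb E\|Y_j\|^4\le\kappa$ and average covariance $\Sigma$. Then for every $\xi$ with $\|\xi\|\le\kappa$,
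$$\mathbb P\Big(\Big\|d^{-1/2}\sum_jY_j-\Sigma\xi\Big\|<1\Big)\ge c'.$$

To verify (F4), suppose the probability tends to $0$ along a sequence with $d\to\infty$. Pass to a subsequence on which $\Sigma\to\Sigma_\infty$ and $\xi\to\xi_\infty$. By Lyapunov's central limit theorem, the normalized sum converges in law to $\mathcal N(0,\Sigma_\infty)$. The support of this law contains $\Sigma_\infty\xi_\infty$, which is a contradiction.

### B.2 Novel Results

We begin with the estimate that replaces the zeroing of weights. Its cost is logarithmic in the number of summands.

**Lemma B.3 (Cancellation).** *Let $g_1,\dots,g_J$ have norm at most $U$ in a normed space of dimension at most $\rho$. Let $w_1,\dots,w_J$ be independent and uniform on $\mathcal Q$, and put $q=\lceil\log_2Q\rceil$. For every $\eta>0$,*
$$\mathbb P\Big(\Big\|\sum_jw_jg_j\Big\|\le\eta\Big)\ge\Big(1+\frac{4qBJU}{\eta}\Big)^{-\rho q}.$$

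*Proof.* Since $Q^{-1/q}\ge\frac12$, there is $p\in[0,\frac12]$ with $(1-2p(1-p))^q=1/Q$. We generate the weights in $q$ rounds. First draw independent magnitudes $a_j$, uniform on the positive elements of $\mathcal Q$, and set all $w_j=0$. In each round, every $w_j$ that is still zero becomes $a_j(\xi_j-\xi_j')$, for fresh independent Bernoulli($p$) variables $\xi_j,\xi_j'$.

At the end, each $w_j$ is zero with probability $1/Q$. Otherwise it has a uniform sign and an independent uniform magnitude. So the $w_j$ are independent and uniform on $\mathcal Q$.

Given the magnitudes and the earlier rounds, a round adds $Z-Z'$ to the sum, where $Z$ and $Z'$ are i.i.d. in the ball of radius $BJU$. By the volumetric covering bound, this ball splits into at most $(1+4qBJU/\eta)^\rho$ cells of diameter at most $\eta/q$. By Cauchy–Schwarz, $Z$ and $Z'$ share a cell with probability at least the reciprocal of that number. If this happens in all $q$ rounds, the sum has norm at most $\eta$. ∎

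We will compare the student with a simplified network in which the cancellations are exact.

**Definition B.1 (Ideal layer).** An ideal layer is a layer with two changes.

1. The operator $A$ is replaced by a fixed operator $\bar A$ that takes convex combinations over prefixes. We call the layer a *sink layer* if $(\bar Ag)(x)=g(\mathrm{bos})$.
2. In each of $W_V,W_O,W_1,W_2$, at most $6k$ columns are *reserved*. A reserved column has at most $6k$ prescribed entries from $\mathcal Q$, zeros elsewhere, and a prescribed bias if it has one.

The other columns and their biases are *free*, and are drawn from the prior. An *idle layer* is a sink layer without reserved columns.

For a stream $r$, put
$$\Delta(r)=\max_x\|r(x)-r(\mathrm{bos})\|,\qquad \vartheta(r)=\Delta(r)/\|r(\mathrm{bos})\|.$$

**Lemma B.4 (Growth of the BOS activation).** *Let $d\ge Ck^2$. Apply an ideal layer to a fixed stream $r$, and let $z,z',z''$ be the values of $r,r',r''$ at $\mathrm{bos}$. Suppose $z\ne0$.*

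*(a) With probability $1-o(1)$, we have $z''\neq0$, $\Delta(r')\le C_0d\,\Delta(r)$ and $\vartheta(r'')\le C_0\vartheta(r)$. For a sink layer, the last bound improves to $\vartheta(r'')\le C_0\vartheta(r)/d$. Here $C_0\ge\max(3,B)$ is a constant.*

*(b) Fix $\omega\ge1$. With probability at least $\frac12$ over $W_V$ and $W_O$, a fresh neuron $(w,b)$ satisfies*
$$\mathbb P_{w,b}\big(|z'w+b|\le\omega\|z\|\big)\le C\omega/d .$$

*Proof.* (a) The reserved part of each matrix has Frobenius norm at most $6kB\le\sqrt d$. By (F2), all four matrices have norm at most $C\sqrt d$ with probability $1-o(1)$. Averaging and the ReLU do not increase $\Delta$, so each sublayer multiplies $\Delta$ by at most $Cd$. Sink attention adds the same vector at every position and leaves $\Delta$ unchanged.

Now follow the BOS position through the four matrices. Each has at least $d/2$ free columns. Given the input $y$ to a matrix, (F1) shows that each free unit independently has magnitude at least $c\|y\|$ with probability at least $c$. This remains true after adding the skip connection and $b_2$. It also remains true after the ReLU, since the bias is nonnegative with probability at least $\frac12$.

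By Hoeffding's inequality, at least $cd$ units have this magnitude with probability $1-o(1)$. Hence $\|z'\|\ge cd\|z\|$ and $\|z''\|\ge cd\|z'\|$, and (a) follows.

(b) Let $y=zW_V$. As above, with probability $1-o(1)$ at least $cd$ entries of $y$ have magnitude at least $c\|z\|$. Fix such a $y$. Except with probability $e^{-cd}$, we have $w_j\neq0$ for at least $d/8$ indices $j$ of free columns of $W_O$.

Given such a $w$ and any $b$, the quantity $z'w+b$ is an affine function of the free entries $(W_O)_{ij}$, with coefficients $y_iw_j$. At least $cd^2$ of these have magnitude at least $c\|z\|$. By (F3), the probability over $(W_O,w,b)$ that $|z'w+b|\le\omega\|z\|$ is at most $C\omega/d$. Markov's inequality in $W_O$ finishes the proof. ∎

Idle layers shrink $\vartheta$, but they must also keep the tokens distinguishable. We identify a stream that depends only on the last token with a matrix $R$ whose rows are $R_0,\dots,R_v$. Let $D$ be the matrix with rows $D_a=R_a-R_0$ for $1\le a\le v$, and let $\Gamma=I+\mathbf 1\mathbf 1^\top\in\mathbb R^{v\times v}$.

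**Definition B.2.** For $\lambda\ge1$, the matrix $R$ is *$\lambda$-regular* if, for all $a,a'\in\mathcal V$,
$$\Big\|\frac{DD^\top}{\lambda}-\Gamma\Big\|_F\le\frac12,\qquad\|R_a\|^2\ge\frac\lambda2,\qquad\langle R_a,R_{a'}\rangle\ge-\frac{\|R_a\|\|R_{a'}\|}{2v}.$$

These conditions hold whenever $RR^\top/\lambda$ is close enough to $I$. They imply $\vartheta(R)\le3$.

**Lemma B.5 (Attention sink).** *Let $R$ be $\lambda$-regular and let $d$ be large. With probability at least $c$ over $W_Q$ and $W_K$,*
$$\langle R_aW_Q,\ D_iW_K\rangle/\tau\le-2\lambda/\sigma^2\qquad\text{for all }1\le a,i\le v .$$

*Proof.* Let hats denote unit vectors, and let $w_j^Q,w_j^K$ be the columns of the two matrices. The vectors $Y_j=\big((\hat R_aw_j^Q)(\hat D_iw_j^K)\big)_{a,i}$ are i.i.d. and centered, with bounded fourth moments. Their covariance has entries $\sigma^4\langle\hat R_a,\hat R_{a'}\rangle\langle\hat D_i,\hat D_{i'}\rangle$.

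By regularity, each row of this covariance sums to at least $\sigma^4/2$. Apply (F4) with $\xi=-C\mathbf 1$. With probability at least $c$, every entry of $d^{-1/2}\sum_jY_j$ is at most $-3/\sigma^2$. The claim follows from $\|R_a\|\|D_i\|\ge\frac{\sqrt3}2\lambda$ and $\tau\le\sqrt d$. ∎

**Lemma B.6 (Idle layers).** *Let $R$ be $\lambda$-regular and let $d\ge Ck^2$. With probability at least $c$, an idle layer satisfies Lemma B.4(a), and its output $R^+$ has the following properties.*

1. *$R^+$ is $\lambda^+$-regular for some $\lambda^+\ge\lambda$.*
2. *For each $1\le a\le v$, some column of $D^+$ is at least $1$ in row $a$ and at most $0$ in all other rows.*

*Proof.* Attention leaves $D$ unchanged, so we study the MLP.

**Hidden layer.** Condition on the event of Lemma B.4(b) with $\omega=2d^{1/8}$. Note that $\omega\|z\|\ge d^{1/8}\sqrt\lambda$. For a neuron $(w,b)$, define a column $h\in\mathbb R^v$ by
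$$h_a=\phi(z'w+b+D_aw)-\phi(z'w+b).$$
We always have $\|h\|\le\|Dw\|$. On the event $\mathcal E=\{|z'w+b|>\|Dw\|\}$, the vector $h$ equals $Dw$ if $z'w+b>0$, and is zero otherwise. The map $(w,b)\mapsto(-w,-b)$ preserves the prior and $\mathcal E$, and swaps these two cases. Therefore
$$\mathbb E[hh^\top;\mathcal E]=\tfrac12\,\mathbb E[Dw(Dw)^\top;\mathcal E].$$
Splitting according to whether $\|Dw\|\le d^{1/8}\sqrt\lambda$ gives
$$\mathbb E\big[\|Dw\|^2;\mathcal E^c\big]\le d^{1/4}\lambda\cdot Cd^{-7/8}+\frac{\mathbb E\|Dw\|^6}{d^{1/2}\lambda^2}\le\frac{C\lambda}{\sqrt d}.$$
It follows that $\|\mathbb E\,hh^\top-\frac{\sigma^2}2DD^\top\|_F\le C\lambda/\sqrt d$.

Let $H$ be the $v\times d$ matrix formed by the independent columns $h^{(j)}$ of the $d$ neurons. By the inequalities of Chebyshev and Markov, with probability at least $\frac12$,
$$\Big\|HH^\top-\frac{\sigma^2d}2DD^\top\Big\|_F\le C\lambda\sqrt d,\qquad\sum_j\|h^{(j)}\|^4\le Cd\lambda^2. \tag{1}$$
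Fix such an $H$.

**Gram matrix.** We have $D^+=D+HW_2$. Put $\mu=\sigma^4d\lambda/2$ and $\lambda^+=d\mu\ge\lambda$. The columns $y_j$ of $HW_2/\sqrt\mu$ are i.i.d. and centered, with bounded eighth moments and covariance $S=\sigma^2HH^\top/\mu$. By (1), $\|S-\Gamma\|_F\le\frac12+C/\sqrt d$. In particular, $S\succeq I/4$.

We next check that $y_jy_j^\top$ fluctuates in every direction. For a symmetric matrix $X$, put $Z=H^\top XH/\mu$. Then
$$\operatorname{Var}(y_j^\top Xy_j)=2\sigma^4\sum_{i\ne i'}Z_{ii'}^2+\operatorname{Var}(w_1^2)\sum_iZ_{ii}^2\ge c\|Z\|_F^2\ge c\|X\|_F^2 .$$
Here $\operatorname{Var}(w_1^2)>0$ because $0,1\in\mathcal Q$, and the last step uses $S\succeq I/4$. So $y_jy_j^\top-S$ has covariance at least $cI$ on the space of symmetric matrices.

Choose $S_0$ on the segment from $S$ to $\Gamma$ with $\|S_0-\Gamma\|_F\le\frac12-2/\sqrt d$ and $\|S_0-S\|_F\le C/\sqrt d$. Apply (F4) with target $\sqrt d\,(S_0-S)$. With probability at least $c$,
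$$\Big\|\frac1d\sum_jy_jy_j^\top-S_0\Big\|_F<\frac1{\sqrt d}.$$
Since $\|D\|/\sqrt{\lambda^+}\le C/d$, on this event $D^+D^{+\top}/\lambda^+$ is within $C/d$ of $\frac1d\sum_jy_jy_j^\top$. It is therefore within $\frac12$ of $\Gamma$.

**Signs.** Each $y_j=d^{-1/2}\sum_i\sqrt{d/\mu}\;h^{(i)}(W_2)_{ij}$ is itself a normalized sum. By (1) and $S\succeq I/4$, (F4) applies to it with any bounded target. So with probability at least $c$, the vector $y_j$ is at least $1$ in row $a$ and at most $-1$ in the other rows.

The entries of $D$ are at most $2\sqrt\lambda$ in magnitude, and $\sqrt\mu\ge3\sqrt\lambda$ for large $d$. Column $j$ of $D^+$ is then as required in property 2. The $d$ columns are independent, so property 2 holds with probability $1-o(1)$.

**Conclusion.** Intersecting these events with that of Lemma B.4(a) leaves probability at least $c-o(1)$. On the intersection, $\vartheta(R^+)\le3C_0/d$ and $\Delta(R^+)^2\ge\lambda^+$. The rows of $R^+$ are thus nearly parallel, with norm at least $cd\sqrt{\lambda^+}$. This gives the other two regularity conditions. ∎

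We can now bound the prior probability of simulating the teacher.

**Theorem B.1.** *Under the assumptions of Theorem 2.1,*
$$\mathbb P\Big(\max_{x\in\mathcal X}|f(x)-f^*(x)|<\gamma\Big)\ge e^{-M}.$$

*Proof.* For a large constant $C_1$, set
$$\eta=\gamma\,d^{-C_1nL},\qquad\Lambda=\log(1/\eta),\qquad G=\log(T/\eta).$$
In the general case, let $s_0=1$ and $d_0=Ck^2+C_0^{2n+8}$. In the case of uniform attention with $L\ge2n+1$, let $s_0=n$ and $d_0=Ck^2+C_0^{10}$. If $d<d_0$, Lemma B.2 already gives the claim. Assume from now on that $d\ge d_0$.

We build an ideal network with $\ell_0$ initial layers, $s$ idle layers, one decoding layer and $n$ teacher layers. Its free columns are those of the student. We first expose these columns. We then use the student's remaining weights to make it track the ideal network.

**Embeddings.** We need a $\lambda$-regular stream with $2\lambda/\sigma^2\ge G$. If $G\le2d$, take $\ell_0=0$. By the law of large numbers, $E$ is $\sigma^2d$-regular with probability at least $\frac12$.

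If $G>2d$, then
$$G\le2(G-d)\le2\Lambda+2(\log T-d)_+. \tag{2}$$
In this case, fix $E=[I,0]$, with $I$ of size $v+1$. In each of the first $\ell_0$ layers, fix the biases to zero. Also fix the first $v+1$ rows of $W_V$, $W_1$ and $W_2$ to $0$, $[I,0]$ and $[I,0]$ respectively. In layer $\ell_0$, use instead $[I,\dots,I,0]$ for $W_2$, with $J=\lfloor d/(v+1)\rfloor$ copies of $I$.

Whatever the other weights are, the output is $R=2^{\ell_0-1}[2I,I,\dots,I,0]$. It satisfies $RR^\top=\lambda I$ with $\lambda=4^{\ell_0-1}(J+3)$. So some $\ell_0$ with $1\le\ell_0\le CG/d$ suffices, and these constraints have probability at least $e^{-CG}$.

Put $s=L-\ell_0-n-1$. If $s<s_0$, then $\ell_0\ge1$ and $L\le3n\ell_0$. Lemma B.2 then gives probability at least $e^{-CknG}$, which proves the claim by (2). So assume $s\ge s_0$.

**Idle layers.** Apply Lemma B.6 a total of $s$ times. All applications succeed with probability at least $c^s$. Let $R$ be the resulting stream. The later weights are i.i.d., so we may relabel the coordinates so that column $a$ of $D$ is the one given by property 2 for token $a$.

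**Decoding layer.** This is a sink layer. Reserve the first $k$ columns of $W_V$ and $W_O$, with top $k\times k$ blocks $I$ and $-I$. After attention, the first $k$ coordinates at token $a$ form the vector $\zeta=(R_a-R_0)_{1,\dots,k}$. For $1\le i\le v$, the quantity $\chi_i=\phi(\zeta_i)-\phi(\zeta_i-1)$ is then exactly the indicator of $a=i$.

Let $E^*$ be the teacher's embedding. Reserve $2k+4v\le6k$ neurons, namely $\phi(\pm\zeta_j)$ for $j\le k$ and two copies of the pair defining each $\chi_i$. Reserve the first $k$ columns of $W_2$ so that the first $k$ output coordinates are
$$\zeta-\phi(\zeta)+\phi(-\zeta)+E_0^*+\sum_i\chi_iE_i^*-\sum_i\chi_iE_0^*=E_a^* .$$
All prescribed weights lie in $\mathcal Q$. We also require the event of Lemma B.4(a) in this layer.

**Teacher layers.** In the $\ell$-th of the last $n$ layers, let $\bar A$ be the teacher's attention operator $A_\ell^*$. Reserve the first $k$ columns of $W_V,W_O,W_1,W_2$, and prescribe the teacher's weights and biases there. Treat the readout as one more reserved column. The first $k$ coordinates of the ideal stream now equal the teacher's stream, and the ideal score is $f^*$.

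In each of these layers, we require the event of Lemma B.4(a), and also that $|z'w+b|>\|z\|$ for every free neuron. By Lemma B.4(b) with $\omega=1$, this has conditional probability at least $\frac12(1-C/d)^d-o(1)\ge c$.

After the $s+1$ sink layers, the input of every teacher layer satisfies $\vartheta\le C_0^n(C_0/d)^{s+1}$. On any input, the preactivation of a free neuron therefore differs from $z'w+b$ by at most
$$B\sqrt d\cdot C_0d\,\vartheta\,\|z\|\le C_0^{\,n+s+3}\,d^{\,1/2-s}\,\|z\|\le\|z\|.$$
The last step uses $s\ge s_0$ and $d\ge d_0$. So no free preactivation changes sign on $\mathcal X$. *Every free neuron is either identically zero or equal to its preactivation.*

**Dimension of the activations.** Let $F_0$ be the space of real functions of the last token. It has dimension at most $k$, and it contains the constants and all ideal activations of the decoding layer. Define
$$F_\ell=F_{\ell-1}+A_\ell^*F_{\ell-1}+\operatorname{span}\{\text{the teacher's $k$ neurons in layer }\ell\}.$$
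By the previous paragraph and induction, all ideal activations of the $\ell$-th teacher layer lie in $F_\ell$.

Since $\dim F_\ell\le2\dim F_{\ell-1}+k$, we have $\dim F_n\le\rho:=2^{n+1}k$. Under uniform attention, all $A_\ell^*$ equal one operator $A^*$. Then $F_n$ lies in the span of the functions $(A^*)^ig$ with $0\le i\le n$, where $g$ ranges over a basis of $F_0$ and the $nk$ teacher neurons. In that case we take $\rho:=(n+1)^2k$.

**Cancellation.** Fix everything exposed so far, which determines the ideal streams $\bar r$. All weights are bounded by $B$ and attention is an average, so every activation vector of either network has norm at most $U=d^{CL}$. We have not yet exposed the student's reserved columns or its matrices $W_Q,W_K$. We impose three kinds of events on them.

1. In each of the $s+1$ sink layers, we require the event of Lemma B.5 for the ideal input. Together these have probability at least $c^{s+1}$.

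2. In each reserved column, we require the prescribed entries and bias to take their prescribed values. We also require $\max_x|\sum_jw_jg_j(x)|\le\eta$, where the sum runs over the other entries and the $g_j\in F_n$ are the ideal inputs to that matrix. By Lemma B.3 with the supremum norm, this has probability at least $e^{-C(k+\rho\Lambda)}$ per column.

3. In each teacher layer, we treat the first $k$ columns of $W_K$ as in item 2, prescribing the teacher's key matrix. Let $\kappa_j\in F_n$ be the teacher's $j$-th key for $j\le k$, and let $\kappa_j=(\bar rW_K)_j$ for $j>k$. Given $W_K$, we require the top left $k\times k$ block of $W_Q$ to be the teacher's, and
$$\max_{x,y}\Big|\sum_{(i,j)\notin\{1,\dots,k\}^2}(W_Q)_{ij}\,\bar r_i(x)\,\kappa_j(y)\Big|\le\eta .$$
The functions $\bar r_i(x)\kappa_j(y)$ lie in $F_n\otimes F_n$, which has dimension at most $\rho^2$. By Lemma B.3, the condition on $W_Q$ has probability at least $e^{-C(k^2+\rho^2\Lambda)}$.

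These events are decided by disjoint sets of weights, with each $W_K$ in item 3 exposed before its $W_Q$. Their probability bounds therefore multiply. There are $O(nk)$ reserved columns and $\rho\ge k$, so the product is at least $c^{s+1}e^{-Cn\rho^2\Lambda}$.

**Error propagation.** Suppose all these events hold. Let $\beta_\ell$ be the maximum over $\mathcal X$ of the distance between the student's stream and the ideal stream after layer $\ell$. Then $\beta_{\ell_0}=0$. Each matrix has norm at most $Bd$. On ideal inputs, each reserved column adds an error of at most $\eta$.

Consider a sink layer. Computed from $\bar r$, every non-BOS attention score is at least $G$ below the BOS score. The student's scores differ from these by at most $d^CU\beta_{\ell-1}$. If this is at most $1$, the attention mass outside BOS is at most $Te^{2-G}\le8\eta$, and so
$$\beta_\ell\le d^C(\beta_{\ell-1}+U\eta).$$
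By induction, $\beta_\ell\le d^{CL}\eta$ throughout the sink layers. For large $C_1$, this bound also ensures the condition $d^CU\beta_{\ell-1}\le1$ at each step.

In a teacher layer, item 3 shows that the student's scores differ from the teacher's by at most $d^CU(\beta_{\ell-1}+\eta)$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so
$$\beta_\ell\le d^CU^2(\beta_{\ell-1}+\eta).$$
After $n$ such layers and the readout, $\max_x|f-f^*|\le d^{CnL}\eta$, where $C$ does not depend on $C_1$. This is less than $\gamma$ once $C_1>C$.

**Computation of the bound.** The negative logarithm of the probability of all the events is at most
$$CG\cdot\mathbb 1[G>2d]+CL+Cn\rho^2\Lambda .$$
By (2) and the definition of $\Lambda$, this is at most
$$Cn^2\rho^2\Big(L\log d+\log\frac1\gamma+(\log T-d)_+\Big).$$
Substituting the two values of $\rho$ gives the two cases of the theorem. ∎

**Proof of Theorem 2.1.** If $|f-f^*|<\gamma$ on $\mathcal X$, then $f$ and $f^*$ have the same sign on the support of $\mathcal D$. Theorem B.1 thus gives $\tilde p\ge e^{-M}$. By Lemma B.1, the failure probability is at most $e^{M-\varepsilon N}\le\delta$. ∎

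We finish with the upper bounds on $\tilde p$. Constants may now depend on $L$, and we may assume that $d$ is large.

**Proof of Proposition 2.2(a).** Let $r_1,r_2,r_3$ be the values of a stream at $0$, $01$ and $011$. Call a vector *spread* if at least $cd$ of its coordinates have magnitude at least $1$.

After the embedding, $r_2$ and $r_2-r_1$ are spread except with probability $Ce^{-cd}$. Given its hidden activations, each sublayer adds independent symmetric variables to the coordinates of each of these vectors. So each coordinate of magnitude at least $1$ remains so with probability at least $\frac12$. By Hoeffding's inequality, both vectors stay spread through all $L$ layers, except with probability $Ce^{-cd}$.

In a given layer, let $g=\langle r_2W_Q,(r_2-r_1)W_K\rangle/\tau$. By (F1), except with probability $e^{-cd}$, at least $cd$ entries of $(r_2-r_1)W_K$ have magnitude at least $c\sqrt d$. Then $g$ is a linear form in $W_Q$ with at least $cd^2$ coefficients of magnitude at least $c$. By (F3), $|g|>\sqrt d$ except with probability $C/\sqrt d$. Applying (F3) to the readout also gives $|f(01)|>1$ except with probability $C/\sqrt d$.

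Suppose these events hold in all layers. If $r_3$ were equal to $r_2$, the two positions would give BOS the weights $1/(1+e^g)$ and $1/(1+2e^g)$, which differ by at most $e^{-|g|}$. All activations are bounded by $d^C$, so a layer is $d^C$-Lipschitz on the relevant range. Hence
$$\|r_3''-r_2''\|\le d^C\big(\|r_3-r_2\|+e^{-\sqrt d}\big).$$
Initially $r_3=r_2$, so $|f(011)-f(01)|\le d^Ce^{-\sqrt d}<1$. The student thus gives both strings the same label, except with probability $C/\sqrt d$. ∎

**Proof of Proposition 2.2(b).** Let $\nu>0$ be the mean of $\mathcal Q$, and let $\operatorname{sum}(y)$ be the sum of the coordinates of $y$. By Hoeffding's inequality and (F2), the following hold except with probability $Ce^{-cd}$:

- every embedding, every bias vector and the readout $u$ have sum at least $\nu d/2$;
- every $d\times d$ weight matrix is within $C\sqrt d$ of $\nu\mathbf 1\mathbf 1^\top$ in operator norm.

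Assume both. The convex cone
$$\mathcal K=\Big\{y:\operatorname{sum}(y)\ge\frac{\nu}{2B}\sqrt d\,\|y\|\Big\}$$
contains the embeddings and biases, and is preserved by the ReLU. For $y\in\mathcal K$ and a weight matrix $W$, the vector $yW$ is within $Ca$ of $a\mathbf 1^\top$, where $a=\nu\operatorname{sum}(y)$. So $yW\in\mathcal K$ and $\operatorname{sum}(yW)\ge cd\operatorname{sum}(y)$. By induction, all activations lie in $\mathcal K$, and all residual vectors have sum at least $\nu d/2$.

Let $h$ be the hidden vector of the last MLP, and put $a=\nu\operatorname{sum}(h)$. Then $a\ge cd\operatorname{sum}(r')\ge cd^2$, which gives $\|r'\|+\|b_2\|\le Ca$. The final residual vector is therefore within $Ca$ of $a\mathbf 1^\top$. On every input,
$$f\ge a\big(\nu d/2-C\sqrt d\big)-B>0,$$
so the student never predicts $-1$. ∎
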